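# An Eigenvector-Free Proof of the Comparison Theorem for Mixed-Type Splittings of Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fakharzadeh and Shams compared the mixed-type splitting (MTS) method for $Ax-B|x|=b$ with the AOR method, through the spectral radii of two nonnegative matrices that bound the errors. Their proof rests on the Perron–Frobenius theorem, as does the shortest proof known to us. We give a proof by one telescoping sum, which uses no eigenvectors and quotes only Gelfand's formula. As in the original theorem, the two matrices are irreducible, the relaxation parameters satisfy $0\le r\le\omega\le1$ with $\omega>0$, and the auxiliary matrices of MTS lie between zero and those of AOR. The strict inequalities require that the two splittings are not identical, a necessary condition omitted from the original statement. The matrix $A$ need only be an $L$-matrix.

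**AMS Subject Classification:** 65F10; 65H10; 15B48.

**Keywords and Phrases:** Absolute value equations, mixed-type splitting, comparison theorem, spectral radius.

## 1 Introduction and background

This note concerns the absolute value equation (AVE)

$$Ax-B|x|=b, \tag{1}$$

with data $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$.

Li [4] studied the accelerated overrelaxation (AOR) method for AVEs. Fakharzadeh and Shams [2] embedded it in the larger family of MTS methods. The errors of MTS and AOR are controlled by nonnegative matrices $T$ and $T_{r,\omega}$, and $\rho(T)<1$ guarantees the convergence of MTS [2, Theorem 5.5]. The main theorem of that paper, Theorem 5.7, assumes irreducibility and bounds on the parameters, and asserts that one of the following holds:

$$\rho(T)<\rho(T_{r,\omega})<1,\qquad \rho(T)=\rho(T_{r,\omega})=1,\qquad \rho(T)>\rho(T_{r,\omega})>1. \tag{2}$$

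Alternatives of this kind go back to Stein and Rosenberg [9]; see also [5, 10]. The proof in [2] takes a positive eigenvector of $T_{r,\omega}$ from the Perron–Frobenius theorem and then applies the strict Collatz–Wielandt bounds. The shortest proof we know is that of Song [8, Lemma 2.11], which is written for linear systems but applies to $A-|B|$. It pairs a right Perron vector of one iteration matrix with a left Perron vector of the other. Seidman, Schneider and Arav [7] proved a comparison theorem for spectral radii in Banach algebras without Perron–Frobenius theory, but we know of no such proof of the strict alternative (2).

Quoting Perron–Frobenius leaves part of the work to the citation, since (2) itself implies that the spectral radius of an irreducible nonnegative matrix is an eigenvalue (Example 5.2). The simplification offered here is to remove that theorem from the argument. We write down a positive matrix $Y$, a finite sum of products of the two given matrices, for which $TY-YT_{r,\omega}$ telescopes. All three cases of (2) are read from the result.

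We obtain (2) under the hypotheses of [2], apart from the single choice of auxiliary matrices for which MTS is AOR itself. For that choice the two matrices are equal, so strict inequality is impossible (Example 5.1).

Section 2 contains two elementary lemmas, and Section 3 describes the methods. Section 4 proves the convergence and comparison theorems. Section 5 gives two examples and compares the proofs, and Section 6 concludes.

## 2 Preliminaries

Absolute values and inequalities are taken entrywise. In particular, $X>0$ means that every entry of $X$ is positive. We write $\rho(X)$ for the spectral radius and put $\|X\|=\sum_{i,j}|x_{ij}|$.

**Definition 2.1.** An *$L$-matrix* is a square matrix with positive diagonal entries and nonpositive off-diagonal entries. It is an *$M$-matrix* if it also has a nonnegative inverse.

**Definition 2.2.** A square matrix $X$ is *irreducible* if, for every nonempty proper subset $K$ of the indices, there are $i\notin K$ and $j\in K$ with $x_{ij}\ne0$.

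The only result we quote is Gelfand's formula.

**Theorem 2.3.** [3, Corollary 5.6.14] *Every square matrix $X$ satisfies $\rho(X)=\lim_{m\to\infty}\|X^m\|^{1/m}$.*

The first lemma is classical. Its use for making inequalities strict is familiar from Wielandt [11].

**Lemma 2.4.** *If $X\ge0$ is irreducible of order $n$, then $(I+X)^n>0$.*

**Proof.** Let $0\neq v\ge0$. By Definition 2.2, the support of $v+Xv$ strictly contains that of $v$, unless $v>0$ already. Apply this repeatedly to each column of $I$. □

The second lemma is a two-matrix form of the quotient bound of Collatz [1], which corresponds to $S=I$.

**Lemma 2.5.** *Let $T,S\ge0$ and $Y>0$ be $n\times n$ matrices with $YS>0$. Then $\rho(S)>0$, and $\rho(T)/\rho(S)$ lies between the least and the greatest of the quotients $(TY)_{ij}/(YS)_{ij}$.*

**Proof.** The matrix $S$ has no zero column, so $YS^m>0$ for all $m$. Thus $S$ is not nilpotent, and $\rho(S)>0$.

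Let $\alpha$ and $\beta$ be the least and greatest quotients. Then $\alpha YS\le TY\le\beta YS$, and by induction

$$\alpha^mYS^m\le T^mY\le\beta^mYS^m .$$

Multiplying a nonnegative matrix by $Y$, on either side, changes its norm by a factor between $n\min y_{ij}$ and $n\max y_{ij}$. Taking norms and $m$th roots, we get $\alpha\rho(S)\le\rho(T)\le\beta\rho(S)$ from Theorem 2.3. □

## 3 Brief description of the MTS and AOR methods

Let $A=D-L-U$ be an $L$-matrix, where $D$ is diagonal and $L,U\ge0$ are strictly lower and strictly upper triangular. Choose a diagonal matrix $D_1\ge0$ and a matrix $L_1$ with $0\le L_1\le L$, and put

$$M=D+D_1+L_1-L,\qquad N=D_1+L_1+U,\qquad T=M^{-1}(N+|B|).$$

Then $A=M-N$ and $N\ge0$. The MTS iteration of [2] is

$$x^{(i+1)}=\Phi(x^{(i)}),\qquad \Phi(x)=M^{-1}(Nx+B|x|+b). \tag{3}$$

Here $M=(D+D_1)(I-G)$ with $G\ge0$ strictly lower triangular. Hence

$$M^{-1}=(I+G+\dots+G^{n-1})(D+D_1)^{-1}\ge0,$$

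and so $T\ge0$.

For $0\le r\le\omega\le1$ with $\omega>0$, the choice $D_1=(\frac1\omega-1)D$, $L_1=(1-\frac r\omega)L$ is admissible. It gives the AOR method, for which $T$ becomes

$$T_{r,\omega}=(D-rL)^{-1}\big[(1-\omega)D+(\omega-r)L+\omega U+\omega|B|\big]\ge0 .$$

The SOR method is the case $r=\omega$, and we write $T_\omega=T_{\omega,\omega}$.

## 4 Convergence analysis and comparison theorems

We begin with [2, Theorem 5.5], which explains the role of $T$. Its proof is the standard componentwise contraction argument (see [6, Chapter 13]), included for completeness.

**Theorem 4.1.** *Let $A$ be an $L$-matrix, let $D_1\ge0$ be diagonal, and let $0\le L_1\le L$. If $\rho(T)<1$, then (1) has exactly one solution, and (3) converges to it from every $x^{(0)}\in\mathbb R^n$.*

**Proof.** The solutions of (1) are the fixed points of $\Phi$. Since $M^{-1},N\ge0$ and $\big||x|-|y|\big|\le|x-y|$, we have

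$$|\Phi(x)-\Phi(y)|\le T|x-y|.$$

Thus $|x^{(i+1)}-x^{(i)}|\le T^i|x^{(1)}-x^{(0)}|$, which is summable by Theorem 2.3. The iterates therefore converge, and their limit is a fixed point. Any two fixed points satisfy $|x-y|\le T^i|x-y|\to0$, so they coincide. □

### 4.1 Comparison with AOR and SOR

**Theorem 4.2.** *Let $A$ be an $L$-matrix and $B\in\mathbb R^{n\times n}$. Let $0\le r\le\omega\le1$ with $\omega>0$, and suppose that*

$$0\le D_1\le\Big(\frac1\omega-1\Big)D,\qquad 0\le L_1\le\Big(1-\frac r\omega\Big)L. \tag{4}$$

*If $D_1$ and $L_1$ both equal their upper bounds, then $T=T_{r,\omega}$. In every other case, provided that $T$ and $T_{r,\omega}$ are irreducible,*

*i) $\rho(T)<\rho(T_{r,\omega})$ when $\rho(T_{r,\omega})<1$;*

*ii) $\rho(T)=\rho(T_{r,\omega})$ when $\rho(T_{r,\omega})=1$;*

*iii) $\rho(T)>\rho(T_{r,\omega})$ when $\rho(T_{r,\omega})>1$.*

**Proof.** Write $S=T_{r,\omega}$ and $\lambda=\rho(S)$. The AOR splitting is $A=(M+E)-(N+E)$, where

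$$E=\Big[\Big(\frac1\omega-1\Big)D-D_1\Big]+\Big[\Big(1-\frac r\omega\Big)L-L_1\Big]\ge0 .$$

If both brackets vanish, then $T=S$. Otherwise $E\neq0$, and the equation $(M+E)S=N+|B|+E=MT+E$ shows that $S\ne0$ and

$$T-S=F(S-I),\qquad\text{where } F=M^{-1}E\ge0,\quad F\ne0. \tag{5}$$

By Lemma 2.4, the matrices $R=(I+T)^n$ and $Q=(I+S)^n$ are positive. Put

$$W_k=QS^kQ\quad(k\ge0),\qquad Y_k=R(W_0+\dots+W_{k-1})\quad(k\ge1).$$

Since $W_0,W_1>0$, we have $Y_k>0$ and $Y_kS>0$. As $R$ commutes with $T$ and $Q$ with $S$, equation (5) gives the telescoping sum

$$TY_k-Y_kS=RF(S-I)(W_0+\dots+W_{k-1})=RF(W_k-W_0). \tag{6}$$

By Lemma 2.5, $\lambda>0$, and for every $k\geq 1$ the number $\rho(T)/\lambda-1$ lies between the least and the greatest of the quotients

$$\frac{\big[RF(W_k-W_0)\big]_{ij}}{\big[R(W_1+\dots+W_k)\big]_{ij}}. \tag{7}$$

It remains to estimate $W_k$. Its entries lie between $(\min q_{ij})^2\|S^k\|$ and $(\max q_{ij})^2\|S^k\|$, so they are within a fixed factor of one another. Also, Lemma 2.5, applied to $S^k,I,W_0$ in place of $T,S,Y$, puts $\lambda^k$ between the least and the greatest of the numbers $(W_k)_{ij}/(W_0)_{ij}$. Hence there are constants $c,C>0$ such that

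$$c\lambda^k\le (W_k)_{ij}\le C\lambda^k\qquad\text{for all } i,j,k. \tag{8}$$

The matrix $RF$ is nonnegative and has no zero row, because $R>0$ and $0\ne F\ge0$. The three cases now follow from (8).

i) If $\lambda<1$, then $W_k<W_0$ for large $k$. All quotients (7) are then negative, so $\rho(T)<\lambda$.

ii) If $\lambda=1$, the numerators in (7) are bounded and the denominators tend to infinity with $k$, so $\rho(T)=\lambda$.

iii) If $\lambda>1$, then $W_k>W_0$ for large $k$. All quotients (7) are then positive, so $\rho(T)>\lambda$. □

**Remark 4.3.** Theorem 5.7 of [2] assumes in addition that $A$ is an irreducible $M$-matrix and that $r<\omega$. Neither assumption is needed. Allowing $r=\omega$ gives [2, Theorem 5.8], with the corresponding exception.

**Corollary 4.4.** *Let $A$ be an $L$-matrix, $0<\omega<1$, $L_1=0$, and $0\le D_1\le(\frac1\omega-1)D$ with $D_1\ne(\frac1\omega-1)D$. If $T$ and $T_\omega$ are irreducible, then i)–iii) hold with $T_\omega$ in place of $T_{r,\omega}$.*

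**Proof.** This is the case $r=\omega$ of Theorem 4.2. □

## 5 Examples and comparison of proofs

The first example shows that the exception in Theorem 4.2 is necessary, even under all the hypotheses of [2].

**Example 5.1.** Take

$$A=\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad B=tI\ \ (t>0),\qquad r=0,\quad\omega=1,\quad D_1=0,\quad L_1=L .$$

Then $A$ is an irreducible $M$-matrix, (4) holds, and

$$T=T_{0,1}=\frac13\begin{pmatrix}t&1\\1&t\end{pmatrix}$$

is irreducible with spectral radius $(t+1)/3$. So part i) of [2, Theorem 5.7], as printed, fails for $t=1$, and part iii) fails for $t=3$.

The second example shows that the comparison theorem contains the eigenvalue assertion of the Perron–Frobenius theorem.

**Example 5.2.** Let $X\ge0$ be irreducible and scaled so that $\rho(X)=1$. Let $X_0$ be its off-diagonal part, and take

$$A=I-\tfrac12X_0,\qquad B=X-\tfrac12X_0,\qquad r=0,\quad\omega=\tfrac12,\quad D_1=0,\quad L_1=L .$$

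The series $\sum_m(X_0/2)^m$ is dominated by the convergent series $\sum_m(X/2)^m$, so $A$ is an irreducible $M$-matrix. Here $T=X$ and $T_{r,\omega}=(I+X)/2$. Since $\rho(T)=1$, Theorem 4.2 forces $\rho(T_{r,\omega})=1$. Thus $X$ has an eigenvalue $\zeta$ with $|\zeta|\le1$ and $|1+\zeta|=2$, that is, $\zeta=1$.

Identity (5) is not new. Applied to a Perron vector, it is equation (15) of [2] and the first step of Song's proof. The statement of Theorem 4.2 also follows from [8, Lemma 2.11] together with the Perron–Frobenius theorem. The contribution of this note is the passage from (5) to the conclusion through (6). Table 1 lists what each proof needs for that passage.

**Table 1:** Ingredients used after identity (5).

| Proof | Object on which (5) is tested | Results quoted |
|---|---|---|
| Fakharzadeh and Shams [2] | one Perron vector | Perron–Frobenius theorem; strict Collatz–Wielandt bounds |
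| Song [8] | two Perron vectors | Perron–Frobenius theorem, for each matrix |
| Section 4.1 | the explicit finite sum $Y_k$ | Gelfand's formula |

If the Perron vectors are taken for granted, Song's calculation occupies fewer lines than ours. The present proof is simpler in what it depends on. It neither assumes nor establishes the existence of an eigenvector, and it needs none of the compactness, fixed-point or resolvent arguments by which Perron vectors are usually obtained.

## 6 Conclusion

For an $L$-matrix $A$, distinct splittings satisfying (4), and irreducible $T$ and $T_{r,\omega}$, the comparison of MTS with AOR and SOR in the range $0\le r\le\omega\le1$, $\omega>0$, reduces to the telescoping identity (6). Gelfand's formula is the only outside result needed, both for this comparison and for the convergence of MTS when $\rho(T)<1$.
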